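# An adaptive single-loop Huber penalty method with optimal oracle complexity for stochastic optimization with degenerate nonconvex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

For nonconvex problems with a stochastic objective and deterministic constraints, the adaptive single-loop penalty method of Zuo, Wang and Wang finds an $\epsilon$-KKT point with $\tilde{\mathcal O}(\epsilon^{-4})$ stochastic gradients under a local linear independence constraint qualification. We lower this bound to the optimal order and allow degenerate constraints. Our **Ada**ptive **H**uber **P**enalty method (AdaHP) draws one sample per iteration and uses no problem constants. With no constraint qualification and with probability $1-\delta$, it reaches an $\epsilon$-KKT point or an $\epsilon$-infeasible stationary point in $\mathcal O(\epsilon^{-3}+\log^3(1/\delta))$ iterations. Under an error bound with unknown exponent $\theta\in[1,2]$, the same order suffices for an $\epsilon$-KKT point. The best bound we know for such problems is $\tilde{\mathcal O}(\epsilon^{-(\theta+2)})$, and it requires $\theta$. A sample-free initialization extends our sample bound to every $\theta$. The failure probability and the size of the multipliers have optimal orders, and the analysis also covers noise with infinite variance.

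**Keywords:** Stochastic penalty method · Degenerate constraints · Oracle complexity · High probability · Error bound

**MSC codes:** 90C15 · 90C26 · 90C30 · 65K05

## 1 Introduction

We study the problem

$$
\min_{x\in\mathbb R^n}\ f(x)=\mathbb E_\xi[F(x;\xi)]\quad\text{s.t.}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\le 0,\ i\in\mathcal I, \tag{1}
$$

where $\mathcal E$ and $\mathcal I$ partition $\{1,\dots,m\}$. All functions are continuously differentiable and may be nonconvex. The constraints are evaluated exactly, while $f$ is accessed through sampled gradients, whose number is the oracle complexity. We are interested in problems whose constraint gradients may be linearly dependent, as happens with redundant equations or complementarity conditions.

Without constraints, the optimal complexity under bounded variance and mean-squared smoothness has order $\epsilon^{-3}$ [2]. Several methods reach this order for regular constraints. Shi, Wang and Wang [18] do so from a nearly feasible start under a variant of the Mangasarian–Fromovitz constraint qualification (MFCQ). Cui et al. [7, 8] assume a uniform linear independence constraint qualification (LICQ). Shi and Wang [17] obtain high-probability bounds under a strong MFCQ.

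For degenerate constraints the known rates are slower. Let $v(x)$ be the Euclidean norm of the constraint violation and let $\phi=v^2/2$. Lu, Mei and Xiao [14], improving on [1], work under the error bound

$$
\|\nabla\phi(x)\|\ge\gamma\, v(x)^\theta,\qquad \theta\ge1. \tag{2}
$$

Their complexity is $\tilde{\mathcal O}(\epsilon^{-\max\{\theta+2,2\theta\}})$ if $\theta$ is known. Otherwise it is $\tilde{\mathcal O}(\epsilon^{-3\theta})$ or $\tilde{\mathcal O}(\epsilon^{-\max\{4,2\theta\}})$. Wang, Ma and Yuan [20] and O'Neill and Tang [16] give bounds without constraint qualifications, in which feasibility is replaced by stationarity of the violation.

Our starting point is the AdaSSP method of Zuo, Wang and Wang [21]. It has a single loop, an adaptive penalty parameter and problem-independent settings. With probability $1-\delta$ it finds an $\epsilon$-KKT point or an approximate infeasible stationary point in $\mathcal O(\epsilon^{-4}\log^4(1/(\epsilon\delta)))$ iterations [21, Theorem 1]. A local LICQ excludes the second outcome [21, Theorem 2]. The adaptive augmented Lagrangian method of Liu and O'Neill [12] also has complexity $\tilde{\mathcal O}(\epsilon^{-4})$, under (2) with $\theta=1$. We show that neither adaptivity nor degeneracy forces a loss relative to $\epsilon^{-3}$.

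### 1.1 Contributions

Under the smoothness, boundedness and noise assumptions of [21], we prove the following.

- Both complexity theorems of [21] hold for AdaHP with $\mathcal O(\epsilon^{-3}+\log^3(1/\delta))$ iterations. The infeasibility certificate is stronger, and the KKT conclusion holds for most of the late iterates (Theorems 1 and 2).
- Local LICQ is weakened to (2) with unknown $\theta\le2$. On a compact set, this covers all real analytic constraints without infeasible stationary points.
- The sample bound persists for every $\theta$ after a deterministic initialization, and also with an additional convex set constraint (Corollary 1 and Theorem 4). For objectives bounded on that set, this improves the exponent of [14] for every $\theta>1$ and removes its logarithmic factor for $\theta=1$.
- With $\mathcal O(\epsilon^{-3})$ samples, the failure probability is $e^{-\Omega(1/\epsilon)}$ and the multipliers have size $\mathcal O(\epsilon^{1-\theta})$. Proposition 1 gives matching lower bounds.

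**Table 1.** Oracle complexity under bounded variance and mean-squared (or sample-wise) smoothness, for fixed $\delta$. "Alternative" means an $\epsilon$-KKT point or an approximate infeasible stationary point.

| Method | Condition on the constraints | Outcome | Complexity |
|---|---|---|---|
| AdaSSP [21] | none | alternative | $\tilde{\mathcal O}(\epsilon^{-4})$ |
| AdaSSP [21] | local LICQ | KKT | $\tilde{\mathcal O}(\epsilon^{-4})$ |
| [12] | (2), $\theta=1$ | KKT | $\tilde{\mathcal O}(\epsilon^{-4})$ |
| [7, 17] | strong LICQ or MFCQ | KKT | order $\epsilon^{-3}$ |
| [14] | (2), $\theta$ known | KKT | $\tilde{\mathcal O}(\epsilon^{-\max\{\theta+2,2\theta\}})$ |
| Theorem 1 | none | alternative | $\mathcal O(\epsilon^{-3})$ |
| Theorem 2 | (2), $\theta\le2$ unknown | KKT | $\mathcal O(\epsilon^{-3})$ |
| Theorem 3 | nearly feasible start only | KKT | $\mathcal O(\epsilon^{-3})$ |
| Corollary 1 | (2), any unknown $\theta$ | KKT | $\mathcal O(\epsilon^{-3})$ |

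Several ingredients come from earlier work. The estimator is recursive momentum [9], clipped in the spirit of [13, 21]. As in [21], we minimize a linearized penalty model inexactly over a shrinking ball. The Huber penalty is a smoothing of the exact penalty in the sense of [15]. Raising the penalty parameter to secure progress in feasibility is the steering idea of [4]. The scaled infeasibility measure and the use of a separate feasibility phase follow Cartis, Gould and Toint [6].

The new elements are the penalty rule and its pathwise analysis. In [21], the growth of the penalty parameter is charged against a violation of constant size. We show that, unless they meet an approximate infeasible stationary point, the iterates enter a region of violation $\mathcal O(\epsilon)$ and stay there. In that region a penalty parameter of order $1/\epsilon$ costs only a constant.

### 1.2 Notation and organization

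We use the Euclidean norm for vectors and the Frobenius norm for matrices. The columns of $\nabla c(x)\in\mathbb R^{n\times m}$ are the constraint gradients. Let $\Lambda=\{\lambda\in\mathbb R^m:\lambda_{\mathcal I}\ge0\}$, and let $Pz=(z_{\mathcal E},[z_{\mathcal I}]_+)$ be the projection of $z$ onto $\Lambda$. Put

$$
v(x)=\|Pc(x)\|,\qquad V(x)=\|c_{\mathcal E}(x)\|+\|[c_{\mathcal I}(x)]_+\|.
$$

Then $v\le V\le\sqrt2\,v$ and $\nabla\phi=\nabla c\,Pc$. Wherever $v>0$, we have $\nabla v=\nabla\phi/v$. We write $c^k$, $\nabla c^k$ and $v_k$ for the values at $x^k$, and $w_k=\|\nabla v(x^k)\|$. The set $T_K$ consists of the integers in $[K/2,K]$.

**Definition 1.** A pair $(x,\lambda)\in\mathbb R^n\times\Lambda$ is an *$\epsilon$-KKT pair* if

$$
\|\nabla f(x)+\nabla c(x)\lambda\|\le\epsilon,\qquad V(x)\le\epsilon,\qquad \lambda_i=0\ \text{ for all } i\in\mathcal I \text{ with } c_i(x)\le-\epsilon. \tag{3}
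$$

A point $x$ is *$\epsilon$-infeasible stationary* if $V(x)>\epsilon$ and $\|\nabla\phi(x)\|\le\epsilon\min\{1,v(x)\}$.

Conditions (3) are those of [21, (30)–(32)]. The infeasibility certificate [21, (29)] lacks the factor $\min\{1,v(x)\}$, so ours implies it. This factor prevents the certificate from holding merely because the violation is small.

Section 2 describes the method and Section 3 proves the basic estimates. Sections 4 and 5 treat complexity and global convergence. Section 6 solves the subproblem, and Section 7 concludes.

## 2 The AdaHP method

Let $p\in(1,2]$ be the order of a finite moment of the noise. The setting of [21] is $p=2$. Define

$$
q=\frac{p-1}{2p-1}\le\frac13,\qquad \tau_k=k^{-q},\qquad \eta_k=k^{q-1},\qquad B_k=k^{1-q}.
$$

We will often use the relations $\eta_k\tau_k=1/k$ and $\eta_k\le\tau_k^2\le\tau_k$.

For $\tau>0$, the Huber penalty is

$$
\psi_\tau(z)=\begin{cases}\|Pz\|,&\|Pz\|\ge\tau,\\ (\|Pz\|^2+\tau^2)/(2\tau),&\|Pz\|<\tau.\end{cases}
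$$

Iteration $k$ draws an independent sample $\xi^k$ and updates the gradient estimate by

$$
\begin{aligned}
W^k&=(k+k^q)\nabla F(x^k;\xi^k)-(k-1)\nabla F(x^{k-1};\xi^k),\\
\widehat W^k&=\min\{1,B_k/\|W^k\|\}\,W^k,\qquad g^k=\frac{(k-1)g^{k-1}+\widehat W^k}{k+k^q}.
\end{aligned} \tag{4}
$$

It then sets the penalty parameter:

$$
\hat\beta_k=\begin{cases}1,&v_k\le\tau_k,\\ 4(1+\|g^k\|)/w_k,&v_k>\tau_k,\end{cases}
\qquad
\beta_k=\min\Big\{\frac1{12\tau_k},\ \max\Big\{\frac{k-1}{k}\beta_{k-1},\ \hat\beta_k\Big\}\Big\}. \tag{5}
$$

A positive number divided by zero is read as $+\infty$. The trial value $\hat\beta_k$ makes the slope of the penalty dominate that of the objective. The factor $(k-1)/k$ lets the method forget large early values.

The model at $x^k$ is

$$
Q_k(s)=\langle g^k,s\rangle+\beta_k\psi_{\tau_k}\big(c^k+(\nabla c^k)^Ts\big),\qquad s\in\mathcal B_k=\{s:\|s\|\le\eta_k\}.
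$$

We compute a step $s^k\in\mathcal B_k$ and a multiplier $\lambda^k$ such that

$$
\lambda^k\in\beta_k\operatorname{conv}\big\{\nabla\psi_{\tau_k}(c^k+(\nabla c^k)^Ts):s\in\mathcal B_k\big\}, \tag{6}
$$

$$
Q_k(s^k)-Q_k(0)\le-\eta_k\|d^k\|+\eta_k\tau_k,\qquad\text{where } d^k=g^k+\nabla c^k\lambda^k. \tag{7}
$$

Section 6 obtains them without further samples or constraint evaluations.

**Algorithm 1 (AdaHP)**

> **Input:** $x^1$ and $p$. Set $x^0=x^1$, $g^0=0$ and $\beta_0=0$.
>
> **For** $k=1,2,\dots$
> 1. Draw $\xi^k$ and compute $g^k$ by (4).
> 2. Compute $\beta_k$ by (5).
> 3. Compute $(s^k,\lambda^k)$ satisfying (6) and (7) by Algorithm 2.
> 4. Set $x^{k+1}=x^k+s^k$.

We write $\mathcal F_k=\sigma(\xi^1,\dots,\xi^k)$ and $e^k=g^k-\nabla f(x^k)$. The iterate $x^{k+1}$ is $\mathcal F_k$-measurable.

**Lemma 1.** *The function $\psi_\tau$ is convex, 1-Lipschitz and nondecreasing in $\tau$, and $\|Pz\|\le\psi_\tau(z)\le\max\{\|Pz\|,\tau\}$. Its gradient $\nabla\psi_\tau(z)=Pz/\max\{\|Pz\|,\tau\}$ is $1/\tau$-Lipschitz. If $\|Pz\|\ge\tau$, then for every $z'$,*

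$$
\|\nabla\psi_\tau(z')-\nabla\psi_\tau(z)\|\le 2\|z'-z\|/\|Pz\|. \tag{8}
$$

*Proof.* The quantity $\|Pz\|$ is the distance from $z$ to the convex cone $\{z_{\mathcal E}=0,\ z_{\mathcal I}\le0\}$, and $\psi_\tau$ is a convex, nondecreasing, 1-Lipschitz function of this distance. Monotonicity in $\tau$ and the two bounds follow from $\psi_\tau(z)=\min_{t\ge\tau}(\|Pz\|^2+t^2)/(2t)$.

The gradient formula follows from $\nabla\frac12\|Pz\|^2=Pz$. The gradient is the projection of $Pz/\tau$ onto the unit ball, so it is $1/\tau$-Lipschitz.

Finally, let $a=\|Pz\|\ge\tau$ and $b=\max\{\|Pz'\|,\tau\}$. Then $|a-b|\le\|z'-z\|$, and

$$
\Big\|\frac{Pz'}b-\frac{Pz}a\Big\|\le\frac{\|Pz'-Pz\|}a+\frac{\|Pz'\|}{b}\,\frac{|a-b|}a\le\frac{2\|z'-z\|}a.\qquad\square
$$

**Lemma 2.** *The sequence $k\beta_k$ is nondecreasing, and $k\beta_k\le\max_{j\le k}j\hat\beta_j$. Moreover, $\lambda^k\in\Lambda$, $\|\lambda^k\|\le\beta_k$, and $\lambda_i^k=0$ for each $i\in\mathcal I$ with $c_i(x^k)\le-\eta_k\|\nabla c_i(x^k)\|$.*

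*Proof.* By (5), $k\beta_k=\min\{k^{1+q}/12,\max\{(k-1)\beta_{k-1},k\hat\beta_k\}\}$. The first two claims follow by induction. Each gradient in (6) lies in $\Lambda$ and has norm at most one. Under the stated condition, its $i$th entry vanishes. These properties are preserved by convex combinations. $\square$

## 3 Preliminaries

**Assumption 1.** A convex set $\mathcal X$ contains the iterates. There are constants $\Delta,C,G,L\ge1$ such that $\nabla f$ and $\nabla c$ are $L$-Lipschitz on $\mathcal X$ and, for $x,y\in\mathcal X$,

$$
|f(x)-f(y)|\le\Delta,\qquad v(x)\le C,\qquad\|\nabla f(x)\|\le G,\qquad\|\nabla c(x)\|\le G.
$$

**Assumption 2.** For $x\in\mathcal X$, $\mathbb E\nabla F(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla F(x;\xi)-\nabla f(x)\|^p\le\sigma^p$.

**Assumption 3.** For $x,y\in\mathcal X$, $\mathbb E\|\nabla F(x;\xi)-\nabla F(y;\xi)\|^p\le L^p\|x-y\|^p$.

**Remark 1.** For $p=2$ these conditions follow from Assumptions 1–3 of [21], where $\mathcal X$ is also compact. Our constants involve the oscillation $\Delta$ of $f$ on $\mathcal X$, whereas those of [21] involve the initial objective gap.

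Assumptions 1–3 are in force for the rest of this section. The noise enters the analysis only through

$$
D_K=\frac1K\max\Big\{\max_{k\le K}k\|e^k\|,\ \sum_{k=1}^Kk^q\|e^k\|\Big\}.
$$

**Lemma 3.** *Let $S=2G+2\sigma+L$ and $M_1=1+1/q+2S^p$. For all $K\ge1$ and $t>0$,*

$$
\mathbb P(D_K>M_1+2\tau_Kt)\le e^{-t}.
$$

*This holds for the estimator (4) along any sequence in $\mathcal X$ such that $x^{k+1}$ is $\mathcal F_k$-measurable and $\|x^{k+1}-x^k\|\le\eta_k$.*

*Proof.* See Appendix A. $\square$

Define

$$
M_0=\Delta+C+G+L,\qquad M=400(M_0+M_1+2),\qquad\omega_K=400(M_0+D_K)\tau_K,
$$

and let $\Omega_K=\{D_K\le M_1+2\}$. Taking $t=K^q$ in Lemma 3, and also integrating the tail bound, gives

$$
\mathbb P(\Omega_K)\ge1-e^{-K^q},\qquad\omega_K\le M\tau_K\ \text{ on }\Omega_K,\qquad\mathbb E\,\omega_K\le M\tau_K. \tag{9}
$$

For $K/4\le k\le K$ we have $\tau_k\le2\tau_K$ and $\|g^k\|\le G+4D_K$. Hence

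$$
M_0\tau_k\le\omega_K/200,\qquad48(G+L+\|g^k\|)\tau_k\le\omega_K\qquad(K/4\le k\le K). \tag{10}
$$

The remaining lemmas hold on every sample path. They use the following consequence of Lemma 1 and the Lipschitz continuity of $\nabla c$:

$$
v_{k+1}\le\psi_{\tau_{k+1}}(c^{k+1})\le\psi_{\tau_k}\big(c^k+(\nabla c^k)^Ts^k\big)+\tfrac L2\eta_k^2. \tag{11}
$$

The first says that the violation decreases whenever its value and its slope are both large compared with $\tau_k$.

**Lemma 4.** *If $v_k>G\tau_k$ and $w_k\ge48(G+L+\|g^k\|)\tau_k$, then*

$$
\|d^k\|>1\qquad\text{and}\qquad v_{k+1}\le v_k-\eta_kw_k/4.
$$

*Proof.* The hypotheses give $v_k>\tau_k$ and $\hat\beta_k\le1/(12\tau_k)$. Thus $\beta_k\ge\hat\beta_k$, that is, $1+\|g^k\|\le\beta_kw_k/4$.

By (6) and (8), $\|\lambda^k/\beta_k-Pc^k/v_k\|\le2G\eta_k/v_k\le2\tau_k$. Therefore

$$
\|d^k-\beta_k\nabla v(x^k)\|\le\|g^k\|+2\beta_kG\tau_k\le\big(\tfrac14+\tfrac1{24}\big)\beta_kw_k.
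$$

It follows that $\|d^k\|\ge\frac{17}{24}\beta_kw_k>1$. Since $\psi_{\tau_k}(c^k)=v_k$, condition (7) yields

$$
\beta_k\big[\psi_{\tau_k}(c^k+(\nabla c^k)^Ts^k)-v_k\big]\le\eta_k\big(\|g^k\|+\tau_k-\|d^k\|\big)\le-\tfrac{11}{24}\eta_k\beta_kw_k.
$$

Now apply (11) and $L\eta_k/2\le w_k/96$. $\square$

Next we bound the average residual. Put

$$
y_k=\psi_{\tau_k}(c^k),\qquad R_K=\frac1{|T_K|}\sum_{k\in T_K}\big(\|d^k\|+\|e^k\|\big).
$$

**Lemma 5.** *For all $k,K\ge1$,*

$$
\eta_k\|d^k\|\le f(x^k)-f(x^{k+1})+\beta_k(y_k-y_{k+1})+\eta_k\|e^k\|+2L/k, \tag{12}
$$

$$
R_K\le\tfrac18\omega_K+\tfrac14\max_{k\in T_K}y_k. \tag{13}
$$

*Proof.* Smoothness of $f$ and (11) give

$$
f(x^{k+1})+\beta_ky_{k+1}\le f(x^k)+Q_k(s^k)+\eta_k\|e^k\|+\tfrac L2(1+\beta_k)\eta_k^2.
$$

Since $\beta_k\le1/\tau_k$, the last term is at most $L\eta_k^2/\tau_k\le L/k$. By (7), $Q_k(s^k)\le\beta_ky_k-\eta_k\|d^k\|+1/k$. This proves (12).

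If $a_k\ge0$ is nondecreasing and $z_k\ge0$, summation by parts gives

$$
\sum_{k\in T_K}a_k(z_k-z_{k+1})\le a_K\max_{k\in T_K}z_k.
$$

Multiply (12) by $k$ and sum over $T_K$. Apply the preceding inequality with $(a_k,z_k)=(k,\ f(x^k)-\inf_{\mathcal X}f)$ and, using Lemma 2, with $(a_k,z_k)=(k\beta_k,\ y_k)$. We obtain

$$
\sum_{k\in T_K}k^q\big(\|d^k\|+\|e^k\|\big)\le K\Big(\Delta+2L+2D_K+\beta_K\max_{k\in T_K}y_k\Big).
$$

The left side is at least $(K/2)^{1+q}R_K\ge KR_K/(3\tau_K)$. Since $\beta_K\le1/(12\tau_K)$, inequality (13) follows. $\square$

Combining the two lemmas gives the central estimate.

**Lemma 6.** *Let $K\ge8$ and $\epsilon\ge\omega_K$. Suppose that $w_k\ge\omega_K$ for every $k\in[K/4,K]$ with $V(x^k)>\epsilon$. Then*

$$
\max_{k\in T_K}v_k\le3\epsilon/2\qquad\text{and}\qquad R_K\le\epsilon/2.
$$

*If also $\epsilon\le1$, then $(x^k,\lambda^k)$ is an $\epsilon$-KKT pair for more than half of the indices $k\in T_K$.*

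*Proof.* Let $k\in[K/4,K]$. By (10), $G\eta_k\le G\tau_k\le\epsilon/2$. If $V(x^k)>\epsilon$, then $v_k>\epsilon/2\ge G\tau_k$, and (10) shows that Lemma 4 applies. Thus

$$
V(x^k)>\epsilon\quad\Longrightarrow\quad\|d^k\|>1\ \text{ and }\ v_{k+1}\le v_k-\eta_K\omega_K/4. \tag{14}
$$

The interval $[K/4,K/2)$ contains at least $K/8$ integers. If $V(x^k)>\epsilon$ for all of them, then $v$ would decrease by at least $K\eta_K\omega_K/32=\omega_K/(32\tau_K)>C$, which is impossible. So $V(x^{k_1})\le\epsilon$ for some $k_1$ in this interval.

By induction, $v_k\le3\epsilon/2$ for $k_1\le k\le K$. Indeed, if $V(x^k)\le\epsilon$, then $v_{k+1}\le\epsilon+G\eta_k\le3\epsilon/2$. Otherwise $v_{k+1}\le v_k$ by (14).

Consequently $y_k\le\max\{v_k,\tau_k\}\le3\epsilon/2$ on $T_K$, and (13) gives $R_K\le\epsilon/8+3\epsilon/8=\epsilon/2$.

It follows that more than half of the indices in $T_K$ satisfy $\|d^k\|+\|e^k\|\le\epsilon$. For such an index the first condition in (3) holds. If $\epsilon\le1$, then $\|d^k\|\le1$, so (14) forces $V(x^k)\le\epsilon$. The third condition follows from Lemma 2 and $G\eta_k\le\epsilon$. $\square$

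## 4 Complexity analysis

An iteration uses one sample, two sampled gradients and one evaluation of $(c,\nabla c)$. For $a\in(0,1]$ and $\delta\in(0,1)$, define

$$
N(a,\delta)=\Big\lceil\max\{M/a,\ \log(1/\delta)\}^{1/q}\Big\rceil.
$$

For $p=2$ this is $\mathcal O(a^{-3}+\log^3(1/\delta))$. By (9),

$$
K\ge N(a,\delta)\quad\Longrightarrow\quad K\ge8,\quad\mathbb P(\Omega_K)\ge1-\delta,\quad\omega_K\le a\ \text{ on }\Omega_K. \tag{15}
$$

Throughout this section $\epsilon\in(0,1]$ and $\delta\in(0,1)$. The first theorem places no regularity condition on the constraints.

**Theorem 1.** *Let Assumptions 1–3 hold and let $K\ge N(\epsilon/C,\delta)$. With probability at least $1-\delta$, at least one of the following holds for Algorithm 1.*

1. *Some $x^k$ with $K/4\le k\le K$ is $\epsilon$-infeasible stationary.*
2. *For more than half of the indices $k\in T_K$, $(x^k,\lambda^k)$ is an $\epsilon$-KKT pair.*

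*Proof.* Suppose that $\Omega_K$ occurs and the first statement fails. Each $k\in[K/4,K]$ with $V(x^k)>\epsilon$ then satisfies $v_kw_k>\epsilon\min\{1,v_k\}$. Hence $w_k>\epsilon/C\ge\omega_K$ by (15), and Lemma 6 gives the second statement. $\square$

To obtain the KKT conclusion alone, we use the error bound of [14].

**Assumption 4.** Inequality (2) holds on $\mathcal X$ for some $\gamma\in(0,1]$ and $\theta\ge1$.

The local LICQ of [21] requires $\nabla c(x)$ to have uniformly full column rank at all stationary points of $\phi$. Assumption 4 with $\theta\le2$ is considerably weaker.

**Lemma 7.** *Let $\mathcal X$ be compact, and suppose that $\nabla\phi(x)\ne0$ at every infeasible $x\in\mathcal X$.*

1. *If MFCQ holds at the feasible points of $\mathcal X$, then Assumption 4 holds with $\theta=1$.*
2. *If $c$ is real analytic, then Assumption 4 holds with some $\theta<2$.*

*On a compact set, the local LICQ of [21] implies all hypotheses of part 1.*

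*Proof.* See Appendix B. $\square$

For example, the constraints $x_1x_2=0$, $x\ge0$ violate MFCQ at every feasible point. They nevertheless satisfy $\langle\nabla\phi(x),x\rangle\ge v(x)^2$, so (2) holds with $\theta=2$ on every bounded set.

We now state the main result.

**Theorem 2.** *Let Assumptions 1–4 hold with $\theta\in[1,2]$, and let*

$$
K\ge N\big(\min\{\epsilon,\ \gamma\epsilon^{\theta-1}/2\},\ \delta\big).
$$

*With probability at least $1-\delta$, the pair $(x^k,\lambda^k)$ of Algorithm 1 is an $\epsilon$-KKT pair for more than half of the indices $k\in T_K$, and every $k\in T_K$ satisfies*

$$
v(x^k)\le3\epsilon/2,\qquad\|\lambda^k\|\le\beta_k\le M\gamma^{-1}K^{q(\theta-1)}. \tag{16}
$$

*For $p=2$, the required number of iterations is*

$$
\mathcal O\big(\epsilon^{-3}+\gamma^{-3}\epsilon^{-3(\theta-1)}+\log^3(1/\delta)\big)=\mathcal O\big(\epsilon^{-3}+\log^3(1/\delta)\big).
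$$

*Proof.* Work on $\Omega_K$. If $V(x^k)>\epsilon$, then $v_k>\epsilon/2$, so

$$
w_k\ge\gamma v_k^{\theta-1}\ge\gamma\epsilon^{\theta-1}/2\ge\omega_K.
$$

Lemma 6 gives the KKT statement and the bound on $v(x^k)$.

Now let $j\le K$. We have $j(1+\|g^j\|)\le K(1+G+D_K)$. If $v_j>\tau_j$, then also $w_j\ge\gamma\tau_K^{\theta-1}$. In both cases of (5), therefore,

$$
j\hat\beta_j\le4K(1+G+D_K)\gamma^{-1}K^{q(\theta-1)}.
$$

By Lemma 2, $\beta_k\le8(1+G+D_K)\gamma^{-1}K^{q(\theta-1)}$ for $k\in T_K$. This gives (16) on $\Omega_K$. $\square$

**Remark 2.** Algorithm 1 does not use $\epsilon$, $\delta$, $\gamma$ or $\theta$. For $\theta<2$, the constant $\gamma$ affects only a lower-order term. In particular, under the hypotheses of [21, Theorem 2] the complexity is $\mathcal O(\epsilon^{-3}+\gamma^{-3}+\log^3(1/\delta))$, and the multipliers are bounded by $M/\gamma$. In general, if $\log(1/\delta)\le1/\epsilon$ and $K$ is minimal, (16) reads $\|\lambda^k\|=\mathcal O(\epsilon^{1-\theta})$.

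**Remark 3.** The methods of [14] use a known bound $G$ to make near feasibility certain. Their truncation works here too. Replace $g^k$ in (5), $Q_k$ and (7) by its projection onto the ball of radius $G$. The estimation error does not increase, so all results remain valid. The feasibility argument of Lemma 6 then holds with $400M_0\tau_K$ in place of $\omega_K$. Hence the first bound in (16) holds on every sample path.

**Remark 4.** A single pair can be extracted by validation, as in [11]. Draw $k$ uniformly from $T_K$ and run (4) for $K$ fresh samples at the fixed point $x^k$. Let $\bar g$ be the average of these estimates with weights proportional to $j^q$, $j\le K$. By Lemma 3, $\|\bar g-\nabla f(x^k)\|\le2(M_1+2)\tau_K\le\epsilon/2$ with probability at least $1-\delta$.

Accept the pair if $\|\bar g+\nabla c^k\lambda^k\|\le3\epsilon/2$ and the last two conditions of (3) hold. Otherwise repeat. Given the conclusion of Theorem 2 and $\delta\le1/3$, each round accepts with probability at least $1/3$. So the expected number of rounds is at most three, and the accepted pair is $2\epsilon$-KKT except with probability at most $3\delta$.

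### 4.1 Nearly feasible starts and arbitrary exponents

From a nearly feasible point, no error bound is needed. The following variant uses the budget $K$ as an input.

**Theorem 3.** *Let $v(x^1)\le\epsilon/2$ and $K\ge N(\epsilon,\delta)$. Modify Algorithm 1 by taking $s^k=0$ for $k<K/2$ and $\beta_k=1/(12\tau_K)$ for $k\in T_K$. Under Assumptions 1–3, with probability at least $1-\delta$, $(x^k,\lambda^k)$ is an $\epsilon$-KKT pair for more than half of the indices $k\in T_K$.*

*Proof.* Lemma 3 still applies. On $T_K$ we have $\beta_k\le1/\tau_k$, and $k\beta_k$ is nondecreasing. Hence the proof of Lemma 5 gives (12) for $k\in T_K$, as well as (13).

Work on $\Omega_K$ and put $k_0=\lceil K/2\rceil$. By Lemma 1 and (10), $y_{k_0}\le\epsilon/2$. For $k\in T_K$, sum (12) from $k_0$ to $k-1$ and drop the left side. Since $\sum_{j\in T_K}\eta_j\|e^j\|\le2D_K$ and $\sum_{j=k_0}^{K-1}1/j\le1$, we get

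$$
y_k\le y_{k_0}+12\tau_K(\Delta+2D_K+2L)\le\frac\epsilon2+\frac{24}{400}\,\omega_K\le\frac{2\epsilon}3.
$$

Thus $V(x^k)\le\sqrt2\,y_k<\epsilon$ on $T_K$, and (13) gives $R_K\le\epsilon/2$. Stationarity and complementarity follow as at the end of the proof of Lemma 6. $\square$

**Corollary 1.** *Let Assumptions 1–4 hold with any $\theta>1$. Run gradient descent on $\phi$ with stepsize $1/L_\phi$, where $L_\phi=G^2+CL$, until $v\le\epsilon/2$. Count its points among the iterates in Assumption 1. Then apply Theorem 3. For $p=2$, the conclusion of that theorem is reached with $\mathcal O(\epsilon^{-3}+\log^3(1/\delta))$ samples and $\mathcal O(\epsilon^{2-2\theta})$ additional constraint evaluations.*

*Proof.* The gradient $\nabla\phi=\nabla c\,Pc$ is $L_\phi$-Lipschitz on $\mathcal X$. A step from $z$ to $z^+$ therefore satisfies

$$
\phi(z)-\phi(z^+)\ge\tfrac{L_\phi}2\|z^+-z\|^2,\qquad\gamma v(z^+)^\theta\le2L_\phi\|z^+-z\|. \tag{17}
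$$

So a step that ends with $v\in(r,2r]$ lowers $\phi$ by at least $\gamma^2r^{2\theta}/(8L_\phi)$. All such steps except the first start from $\phi\le2r^2$. Hence there are at most $1+16L_\phi\gamma^{-2}r^{2-2\theta}$ of them. Summing over $r=2^{i-1}\epsilon<C$, $i\ge0$, gives $\mathcal O(\epsilon^{2-2\theta})$ steps. None of them draws a sample. $\square$

### 4.2 An additional convex set

The problem in [14] includes a constraint $x\in\mathcal X$, with $\mathcal X$ closed and convex. Let $\mathcal N(x)$ be its normal cone. The stationarity residual in (3) and the error bound then become

$$
\operatorname{dist}\big(0,\nabla f(x)+\nabla c(x)\lambda+\mathcal N(x)\big)
\quad\text{and}\quad
\operatorname{dist}\big(0,\nabla\phi(x)+\mathcal N(x)\big)\ge\gamma v(x)^\theta. \tag{18}
$$

Start from $x^1\in\mathcal X$ and redefine

$$
\mathcal B_k=\{s:\|s\|\le\eta_k,\ x^k+s\in\mathcal X\},\qquad\chi_k(d)=\eta_k^{-1}\max_{s\in\mathcal B_k}\langle-d,s\rangle.
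$$

Use $w_k=\chi_k(\nabla v(x^k))$ in (5), and replace $\|d^k\|$ by $\chi_k(d^k)$ in (7). Let $\hat x^k=x^k+\hat s^k$, where $\hat s^k$ attains the maximum in $\chi_k(d^k)$. The iterates now stay in $\mathcal X$ by construction, so Assumption 1 concerns only the problem data.

**Theorem 4.** *Let Assumptions 1–3 and the error bound in (18) hold on $\mathcal X$, with $\gamma\in(0,1]$. If $\theta\in[1,2]$ and $K\ge N(\gamma\epsilon/(16C),\delta)$, then with probability at least $1-\delta$, $(\hat x^k,\lambda^k)$ is a $2\epsilon$-KKT pair for more than half of the indices $k\in T_K$. For $\theta>2$, the same conclusion holds for the scheme of Corollary 1 with projected gradient steps, at the costs stated there.*

*Proof.* See Appendix C. $\square$

### 4.3 Sharpness

The exponent $1/q$ is that of the known lower bounds for unconstrained problems. Arjevani et al. [2] prove that $\Omega(\epsilon^{-3})$ samples are needed when $p=2$. Under Assumptions 2 and 3, Fradin et al. [10, Theorem 3.1] prove the lower bound $\Omega(\epsilon^{-(2p-1)/(p-1)})$ for zero-respecting methods. The instances for such methods are rescalings of the function in [5], which is bounded and has a bounded gradient.

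The next proposition concerns the failure probability and the multipliers.

**Proposition 1.** *Let $\epsilon\le1/4$.*

1. *Put $\varrho=(2\epsilon)^{p/(p-1)}$. There are two unconstrained problems satisfying Assumptions 1–3 with $\mathcal X=\mathbb R$, $\Delta=C=G=L=1$ and $\sigma=2$, for which the following holds. If a method draws $K$ samples and returns a finite list of points, then on one of the two problems, with probability at least $\frac12e^{-2\varrho K}$, at most half of the list is $\epsilon$-KKT.*
2. *For each $\theta\in[3/2,2)$ there is a problem satisfying (2) on which every $\epsilon$-KKT pair has $\|\lambda\|\ge\frac{2-\theta}2\epsilon^{1-\theta}$.*

*Proof.* See Appendix D. $\square$

Since $1/q=1+p/(p-1)$, a budget $K=\mathcal O(\epsilon^{-1/q})$ gives $\varrho K=\mathcal O(1/\epsilon)$. No method with this budget has failure probability $e^{-h(\epsilon)/\epsilon}$ with $h(\epsilon)\to\infty$. Theorem 2 attains $e^{-1/\epsilon}$ within the same budget.

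## 5 Global convergence analysis

The global analysis in [21] conditions on whether the penalty parameters are bounded, and assumes that the oracle remains unbiased under this conditioning. Because Lemma 6 is pathwise, we need no such assumption. Define

$$
\mathcal R_K=\max_{k\in T_K}v(x^k)+\frac1{|T_K|}\sum_{k\in T_K}\|\nabla f(x^k)+\nabla c^k\lambda^k\|.
$$

**Theorem 5.** *Let Assumptions 1–4 hold with $\theta\le2$. Then Algorithm 1 has the following properties.*

1. *$\mathbb E\,\mathcal R_K\le4CM\gamma^{-1}K^{-q}$ for all $K\ge8$.*
2. *Almost surely, $\mathcal R_K\le4CM\gamma^{-1}K^{-q}$ for all sufficiently large $K$.*
3. *If $\theta=1$, then almost surely $\limsup_k\beta_k\le M/\gamma$. If $\mathcal X$ is also compact, then almost surely some limit point of $(x^k,\lambda^k)$ is a KKT pair.*

*Proof.* Since $v\le C$ and $\theta\in[1,2]$, we have $w_k\ge\gamma v_k/C$ whenever $v_k>0$. Lemma 6 therefore applies on every path with $\epsilon_K=2C\omega_K/\gamma$, and gives $\mathcal R_K\le2\epsilon_K$. Part 1 follows from (9).

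Since $\sum_Ke^{-K^q}<\infty$, the Borel–Cantelli lemma shows that almost surely $\Omega_K$ occurs for all large $K$. This proves part 2.

For $\theta=1$, the proof of Theorem 2 gives $\beta_K\le M/\gamma$ on $\Omega_K$. Almost surely $\epsilon_K\to0$, so Lemma 6 provides an $\epsilon_K$-KKT pair with index in $T_K$ for each large $K$. If $\mathcal X$ is compact, these pairs are bounded. Passing to the limit in (3) along a convergent subsequence gives a KKT pair. $\square$

## 6 Subproblem solver

We obtain (6) and (7) from a standard accelerated gradient scheme [15, 19], averaging its gradients to form the multiplier. Put

$$
G_k=\max\{1,\|\nabla c^k\|\},\qquad H_k=\beta_kG_k^2/\tau_k,\qquad J_k=\big\lceil G_k\sqrt{2\beta_k}\,\big\rceil,\qquad A_j=j(j+1)/2.
$$

**Algorithm 2 (Step and multiplier)**

> Set $s_0=z_0=0$. **For** $j=1,\dots,J_k$:
> 1. Set $r_j=(A_{j-1}s_{j-1}+jz_{j-1})/A_j$.
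> 2. Let $z_j$ be the projection of $-\frac1{2H_k}\sum_{i\le j}i\,\nabla Q_k(r_i)$ onto $\mathcal B_k$.
> 3. Set $s_j=(A_{j-1}s_{j-1}+jz_j)/A_j$.
>
> **Return** $s^k=s_{J_k}$ and $\lambda^k=\dfrac{\beta_k}{A_{J_k}}\sum_{j\le J_k}j\,\nabla\psi_{\tau_k}\big(c^k+(\nabla c^k)^Tr_j\big)$.

**Proposition 2.** *Algorithm 2 satisfies (6) and (7). In Algorithm 1, $\sum_{k\le K}J_k\le K(1+3G\sqrt{\beta_K})$.*

*Proof.* All points $r_j,z_j,s_j$ lie in $\mathcal B_k$, so (6) holds. By Lemma 1, $Q_k$ is convex and its gradient is $H_k$-Lipschitz.

Let $\ell_j$ be the linearization of $Q_k$ at $r_j$, and put $\Gamma_j(z)=H_k\|z\|^2+\sum_{i\le j}i\,\ell_i(z)$. The point $z_j$ minimizes $\Gamma_j$ over $\mathcal B_k$. We claim that $A_jQ_k(s_j)\le\Gamma_j(z_j)$, which is clear for $j=0$. Assuming it for $j-1$, strong convexity of $\Gamma_{j-1}$ and $Q_k\ge\ell_j$ give

$$
\begin{aligned}
\Gamma_j(z_j)&\ge A_{j-1}Q_k(s_{j-1})+H_k\|z_j-z_{j-1}\|^2+j\,\ell_j(z_j)\\
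&\ge A_j\Big(\ell_j(s_j)+\frac{H_k}2\|s_j-r_j\|^2\Big)\ge A_jQ_k(s_j).
\end{aligned}
$$

Here we used $s_j-r_j=(j/A_j)(z_j-z_{j-1})$ and $A_j\ge j^2/2$.

Write $J=J_k$. Since $\ell_i(0)\le Q_k(0)$ and $\sum_{i\le J}i\,\nabla Q_k(r_i)=A_Jd^k$, the claim implies

$$
Q_k(s^k)\le Q_k(0)+\min_{z\in\mathcal B_k}\langle d^k,z\rangle+H_k\eta_k^2/A_J.
$$

As $A_J\ge\beta_kG_k^2$, the last term is at most $\eta_k^2/\tau_k\le\eta_k\tau_k$. This proves (7), including its version in Section 4.2.

Finally, Lemma 2 gives $\beta_k\le K\beta_K/k$, and $\sum_{k\le K}k^{-1/2}\le2\sqrt K$. The bound on $\sum_kJ_k$ follows. $\square$

Each inner step uses one product with $\nabla c^k$, one with its transpose, and one projection. For $p=2$ and $\log(1/\delta)\le1/\epsilon$, the total number of inner steps is $\mathcal O(\epsilon^{-(5+\theta)/2})$ in Theorem 2 and $\mathcal O(\epsilon^{-7/2})$ in Theorem 1. Under local LICQ it is $\mathcal O(\epsilon^{-3})$. The improvement over [21] therefore persists when every inner step is counted.

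## 7 Conclusions

AdaHP lowers the high-probability complexity of adaptive single-loop penalty methods from $\tilde{\mathcal O}(\epsilon^{-4})$ to $\mathcal O(\epsilon^{-3})$. This order holds without a constraint qualification for the alternative between KKT points and infeasible stationary points. For KKT points alone, it holds under an error bound with unknown exponent at most two, or from a nearly feasible start.

Larger exponents require a deterministic initialization, and the method must be given a valid moment order $p$. We have not optimized the constants, and we report no numerical experiments.

## References

1. Alacaoglu, A., Wright, S.J.: Complexity of single loop algorithms for nonlinear programming with stochastic objective and constraints. AISTATS (2024)
2. Arjevani, Y., Carmon, Y., Duchi, J.C., Foster, D.J., Srebro, N., Woodworth, B.: Lower bounds for non-convex stochastic optimization. Math. Program. **199**, 165–214 (2023)
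3. Bolte, J., Daniilidis, A., Lewis, A.: The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. SIAM J. Optim. **17**, 1205–1223 (2007)
4. Byrd, R.H., Nocedal, J., Waltz, R.A.: Steering exact penalty methods for nonlinear programming. Optim. Methods Softw. **23**, 197–213 (2008)
5. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
6. Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the evaluation complexity of cubic regularization methods for potentially rank-deficient nonlinear least-squares problems and its relevance to constrained nonlinear optimization. SIAM J. Optim. **23**, 1553–1574 (2013)
7. Cui, Y., Shi, Q., Wang, X., Xiao, X.: An exact penalty method for stochastic equality-constrained optimization. Optimization Online (2025)
8. Cui, Y., Shi, Q., Wang, X., Xiao, X.: A Fletcher's augmented Lagrangian-based stochastic first-order method for nonconvex equality-constrained optimization. arXiv:2606.28230 (2026)
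9. Cutkosky, A., Orabona, F.: Momentum-based variance reduction in non-convex SGD. NeurIPS (2019)
10. Fradin, A., Sadiev, A., Condat, L., Richtárik, P.: Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. arXiv:2512.18713 (2025)
11. Ghadimi, S., Lan, G.: Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim. **23**, 2341–2368 (2013)
12. Liu, T., O'Neill, M.J.: An adaptive augmented Lagrangian method for deterministic and stochastic nonconvex optimization. arXiv:2608.27676 (2026)
13. Liu, Z., Zhang, J., Zhou, Z.: Breaking the lower bound with (little) structure: Acceleration in non-convex stochastic optimization with heavy-tailed noise. COLT (2023)
14. Lu, Z., Mei, S., Xiao, Y.: Variance-reduced first-order methods for deterministically constrained stochastic nonconvex optimization with strong convergence guarantees. arXiv:2409.09906 (2024, revised 2025)
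15. Nesterov, Yu.: Smooth minimization of non-smooth functions. Math. Program. **103**, 127–152 (2005)
16. O'Neill, M.J., Tang, A.: Complexity of an inexact stochastic SQP algorithm for equality constrained optimization. arXiv:2604.14351 (2026)
17. Shi, Q., Wang, X.: Adaptive directional decomposition methods for nonconvex constrained optimization. arXiv:2511.03210 (2025)
18. Shi, Q., Wang, X., Wang, H.: A momentum-based linearized augmented Lagrangian method for nonconvex constrained stochastic optimization. Math. Oper. Res. (2025)
19. Tseng, P.: On accelerated proximal gradient methods for convex-concave optimization. Manuscript (2008)
20. Wang, X., Ma, S., Yuan, Y.: Penalty methods with stochastic approximation for stochastic nonlinear programming. Math. Comp. **86**, 1793–1820 (2017)
21. Zuo, S., Wang, X., Wang, H.: An adaptive single-loop stochastic penalty method for nonconvex constrained stochastic optimization. Optimization Online (2025)

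## Appendix A: Proof of Lemma 3

Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$. We have

$$
W^k=(1+k^q)\nabla F(x^k;\xi^k)+(k-1)\big(\nabla F(x^k;\xi^k)-\nabla F(x^{k-1};\xi^k)\big)
$$

and $(k-1)\|x^k-x^{k-1}\|\le k^q$. Minkowski's inequality and the identity $pq=(1-q)(p-1)$ give

$$
\mathbb E_k\|W^k\|^p\le S^pk^{pq}=S^pB_k^{p-1}.
$$

Put $Z^k=\widehat W^k-\mathbb E_k\widehat W^k$ and $b^k=\mathbb E_k(\widehat W^k-W^k)$. Clipping satisfies $\|\widehat W^k-W^k\|\le B_k^{1-p}\|W^k\|^p$ and $\|\widehat W^k\|^2\le B_k^{2-p}\|W^k\|^p$. Hence

$$
\|b^k\|\le S^p,\qquad\|Z^k\|\le2B_k,\qquad\mathbb E_kZ^k=0,\qquad\mathbb E_k\|Z^k\|^2\le S^pB_k. \tag{19}
$$

Let $u^k=ke^k$ and $u^0=0$. Since $\mathbb E_kW^k=(k+k^q)\nabla f(x^k)-(k-1)\nabla f(x^{k-1})$, the update (4) becomes

$$
(1+\eta_k)u^k=u^{k-1}+Z^k+b^k.
$$

Fix $K$, put $B=B_K$, and define $h(u)=\sqrt{\|u\|^2+B^2}$. This function is convex and 1-Lipschitz, and its gradient is $1/B$-Lipschitz. Set $Y_k=h(u^{k-1}+Z^k)-h(u^{k-1})$. By convexity,

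$$
(1+\eta_k)h(u^k)\le h\big((1+\eta_k)u^k\big)+\eta_kh(0)\le h(u^{k-1})+Y_k+S^p+\eta_kB. \tag{20}
$$

For $k\le K$, (19) and the properties of $h$ imply

$$
|Y_k|\le2B,\qquad\mathbb E_kY_k\le\frac{\mathbb E_k\|Z^k\|^2}{2B}\le\frac{S^p}2,\qquad\mathbb E_kY_k^2\le S^pB.
$$

Using $\exp(z)\le1+z+z^2$ for $|z|\le1$, we obtain $\mathbb E_k\exp(Y_k/(2B))\le\exp(S^p/(2B))$. Thus $\exp\big(\sum_{j\le k}(Y_j-S^p)/(2B)\big)$, $0\le k\le K$, is a nonnegative supermartingale that starts at one. By Ville's maximal inequality, with probability at least $1-e^{-t}$,

$$
\sum_{j\le k}Y_j\le kS^p+2Bt\qquad\text{for all }k\le K.
$$

On this event, sum (20) and use $\sum_{j\le K}\eta_j\le K^q/q$ and $B=K\tau_K\le K$. For every $k\le K$,

$$
h(u^k)+\sum_{j\le k}\eta_jh(u^j)\le B+2KS^p+2Bt+K/q\le K(M_1+2\tau_Kt).
$$

Since $h(u^k)\ge k\|e^k\|$ and $\eta_jh(u^j)\ge j^q\|e^j\|$, the lemma follows. $\square$

## Appendix B: Proof of Lemma 7

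*Part 1.* Suppose the claim fails. Then there are infeasible points $z^j\in\mathcal X$ with $\nabla v(z^j)\to0$. Along a subsequence, $z^j\to z$ and $Pc(z^j)/v(z^j)\to u$. The limit satisfies $u\in\Lambda$, $\|u\|=1$ and $\nabla c(z)u=0$.

Since $v$ is bounded, $\nabla\phi(z)=0$, so $z$ is feasible. Also $u_i=0$ for each $i\in\mathcal I$ with $c_i(z)<0$. Such a vector $u$ contradicts the dual form of MFCQ at $z$.

*Part 2.* The function $\phi$ is continuously differentiable and subanalytic. By [3, Theorem 3.1], each critical point $z$ of such a function has a neighborhood on which $\|\nabla\phi\|\ge\kappa|\phi-\phi(z)|^\vartheta$, for some $\kappa>0$ and $\vartheta\in(0,1)$.

Feasible points are critical and have $\phi=0$. Cover the feasible part of $\mathcal X$ by finitely many such open neighborhoods, chosen so that $v\le1$ on them. On their union, (2) holds with $\theta=\max\{1,2\max_j\vartheta_j\}<2$. On the compact remainder of $\mathcal X$, $\|\nabla\phi\|$ is bounded away from zero and $v$ is bounded. Decreasing $\gamma$ gives (2) on all of $\mathcal X$.

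*Local LICQ.* At a stationary point of $\phi$, full column rank and $\nabla c\,Pc=0$ force $Pc=0$. So there are no infeasible stationary points. Every feasible point is stationary for $\phi$, so it satisfies LICQ and hence MFCQ. $\square$

## Appendix C: Proof of Theorem 4

The function $\chi_k$ is nonnegative, positively homogeneous and 1-Lipschitz. These are the only properties of the norm used for $\|d^k\|$ and $w_k$ in Lemmas 4 and 5. Both lemmas therefore hold with $\chi_k$ in its place. Under their respective hypotheses, the proofs of Lemma 6 and Theorem 3 then show that more than half of the indices $k\in T_K$ satisfy

$$
\chi_k(d^k)+\|e^k\|\le\epsilon,\qquad V(x^k)\le\epsilon. \tag{21}
$$

*A normal cone estimate.* Let $s$ attain the maximum in $\chi_k(d)$. The origin belongs to $\mathcal X-x^k$ and to the interior of the ball. By the sum rule for normal cones, $-d=\nu+\mu s$, where $\nu\in\mathcal N(x^k+s)$, $\mu\ge0$, and $\mu=0$ unless $\|s\|=\eta_k$. Since $\langle\nu,s\rangle\ge0$, we have $\eta_k\chi_k(d)\ge\mu\eta_k^2$. Hence

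$$
\operatorname{dist}\big(0,d+\mathcal N(x^k+s)\big)\le\chi_k(d). \tag{22}
$$

*The case $\theta\le2$.* Put $a=\gamma\epsilon/(16C)$ and work on $\Omega_K$, so that $\omega_K\le a$. Let $k\in[K/4,K]$ satisfy $V(x^k)>\epsilon$. Then $a\le\gamma v_k/(8C)$. By (10) and $L_\phi\le M_0^2$,

$$
G\eta_k\le a\le v_k/2,\qquad L_\phi\eta_k\le a^2\le\gamma v_k^2/(8C).
$$

Apply (22) with $d=\nabla\phi(x^k)$, and apply the error bound at $x^k+s$, where the violation is at least $v_k/2$. This gives

$$
v_kw_k\ge\gamma(v_k/2)^\theta-L_\phi\eta_k\ge\frac{\gamma v_k^2}{4C}-\frac{\gamma v_k^2}{8C}.
$$

Thus $w_k\ge\gamma v_k/(8C)\ge\omega_K$. This is the hypothesis of Lemma 6, so (21) follows.

*The case $\theta>2$.* A projected gradient step satisfies the first inequality in (17) and the inclusion $L_\phi(z-z^+)-\nabla\phi(z)\in\mathcal N(z^+)$. Together with (18), the inclusion gives the second inequality in (17). The count in Corollary 1 is therefore unchanged, and the proof of Theorem 3 gives (21) on $\Omega_K$.

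*Conclusion.* Let $k$ satisfy (21). By (22) and (10), the stationarity residual of $(\hat x^k,\lambda^k)$ is at most

$$
\chi_k(d^k)+\|e^k\|+(1+\beta_k)L\eta_k\le\epsilon+2L\tau_k\le2\epsilon.
$$

Also $V(\hat x^k)\le\epsilon+\sqrt2\,G\eta_k\le2\epsilon$. If $i\in\mathcal I$ and $c_i(\hat x^k)\le-2\epsilon$, then $c_i(x^k)\le-\epsilon\le-G\eta_k$, so $\lambda_i^k=0$ by Lemma 2. $\square$

## Appendix D: Proof of Proposition 1

*Part 1.* Take $f_1(x)=2\epsilon\sin x$ and $f_2(x)=2\epsilon\cos x$. Let $F_i(x;\xi)=\xi f_i(x)/\varrho$, where $\xi$ is a Bernoulli variable with mean $\varrho\le1/4$. The identity $(2\epsilon)^p\,\mathbb E(\xi/\varrho)^p=1$ shows that the assumptions hold with the stated constants.

Since $f_1'(x)^2+f_2'(x)^2=4\epsilon^2$, no point is $\epsilon$-KKT for both problems. So no list has a strict majority of $\epsilon$-KKT points for both.

With probability $(1-\varrho)^K\ge e^{-2\varrho K}$, all $K$ samples are zero. Conditional on this event, the returned list has the same distribution for the two problems. For one of them, the conditional probability of failure is at least $1/2$.

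*Part 2.* Let $r=1/(2-\theta)\ge2$, and consider minimizing $x\in\mathbb R$ subject to $|x|^r=0$. Here $|\phi'(x)|=r|x|^{2r-1}=r\,v(x)^\theta$, so (2) holds. An $\epsilon$-KKT pair satisfies $|x|\le\epsilon^{1/r}$ and $r|\lambda||x|^{r-1}\ge1-\epsilon\ge1/2$. Hence $|\lambda|\ge\epsilon^{1-\theta}/(2r)$. $\square$
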